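# The workload algebra determines the optimal error of the matrix mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Miklau proposed the optimal error of the $(\epsilon,\delta)$-matrix mechanism as a measure of the hardness of a query workload. They studied how this error and its lower bounds behave under containment, column projection, union and crossproduct. We ask which other measures of hardness obey the same laws.

Our main result is that, after a calibration on two cells, there are none. A measure that obeys the laws, and charges 1 for the two-cell total and 2 for the two-cell histogram, equals the optimal error on every workload. We then determine all possible calibrations. On a logarithmic scale they form a pentagon, and the measure is unique on exactly two of its sides. Uniqueness fails if the exponent in the union law is lowered at all. The $\epsilon$-matrix mechanism obeys such a weaker law. On crossproduct powers of any workload of full column rank, other than a weighted histogram, its error is exponentially larger than $\epsilon$-differential privacy requires.

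## 1 Introduction

Some sets of linear queries can be answered under differential privacy much more accurately than others. An analyst choosing among them would like a number that says how hard each one is. Candidates include the sensitivity, the error of answering from noisy cell counts, and various functions of the singular values.

Li and Miklau [1] chose the least total error of the matrix mechanism [2], and bounded it from below by their singular value bounds. They also developed an algebra of workloads. Removing queries or cells should not increase hardness, the square root of hardness should be subadditive under union, and hardness should multiply under crossproduct. Neither of their bounds obeys all these laws. The simple bound fails under column projection, and the supreme bound, which repairs this, is only supermultiplicative.

Could a better repair satisfy every law? More generally, how much of the optimal error is special to Gaussian noise and strategy matrices, and how much follows from the algebra? We answer these questions as follows.

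- The laws and two numerical values determine the optimal error exactly (Theorem 4.1). The hypotheses mention neither privacy nor noise.
- We find every pair of values consistent with the laws, and every pair that determines the measure (Theorems 5.1–5.3). For example, sensitivity obeys the laws but is not determined by them.
- The square root in the union law cannot be replaced by a smaller power (Theorem 5.4). The $\epsilon$-matrix mechanism has a cube-root law, and on range queries and data cubes over many attributes all of its strategies lose a power of the domain size (Theorem 4.6).

Our results concern total squared error. The measures that witness non-uniqueness come from an existence argument, and we give no formulas for them.

Section 2 gives background and Section 3 states the laws. Section 4 contains the uniqueness theorem, and Section 5 analyzes its hypotheses. Section 6 compares familiar measures. Proofs omitted from the body are in the appendix.

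## 2 Definitions & Background

### 2.1 Query workloads

A *workload* is a real matrix $W$. Its rows are queries, and its $n$ columns $w_x$ correspond to cells. The *histogram* is the identity matrix $I_n$, and the *total* is the all-ones row $\mathbf 1_n$. We use the operations of [1].

- $V$ is *contained* in $W$, written $V\subseteq W$, if $V^TV\preceq W^TW$. Equivalently, $V=TW$ for a contraction $T$. Workloads that contain each other are *equivalent*.
- A *column projection* of $W$ keeps a subset of its columns.
- The *union* $V\cup W$ stacks two workloads on the same cells.
- The *crossproduct* $V\otimes W$ is the Kronecker product. We write $W^k$ for $W^{\otimes k}$.

The union in [1] discards duplicate rows. This makes no difference to the laws below, since duplicates can be avoided by passing to equivalent workloads.

### 2.2 Linear algebra notation

The operator, Frobenius and trace norms are $\|W\|$, $\|W\|_F$ and $\|W\|_*$. The sensitivity $\Delta_W$ is the largest Euclidean norm of a column. For vectors, $\|v\|_q=(\sum|v_x|^q)^{1/q}$ for all $q>0$, and $\|v\|_{1/0}=\|v\|_\infty$. For a workload on $n$ cells, $X\lesssim Y$ means $X\le C(\log 2n)^C\,Y$ with an absolute constant $C$.

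### 2.3 The matrix mechanism

Given $W=BA$, the $(\epsilon,\delta)$-matrix mechanism answers the strategy $A$ with Gaussian noise and multiplies the result by $B$. Omitting a factor that depends only on $\epsilon$ and $\delta$, its least total squared error is
$$M(W)=\inf_{W=BA}\|B\|_F^2\,\Delta_A^2 .$$
This is the MinError of [1]. The singular value bound is $\mathrm{svdb}(W)=\|W\|_*^2/n$. The supreme bound $\overline{\mathrm{svdb}}(W)$ is its maximum over the column projections of $W$.

The $\epsilon$-matrix mechanism uses Laplace noise. Its optimal error $E(W)$ is defined like $M(W)$, with $\Delta_A$ replaced by the largest $\ell_1$ norm of a column of $A$.

## 3 Hardness Measures

**Definition 3.1.** A nonnegative real function $F$ on workloads is a *premeasure* if it obeys (L1)–(L4). It is a *hardness measure* if it also obeys (L5).

- **(L1) Scale.** $F([1])=1$ and $F(tW)=t^2F(W)$.
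- **(L2) Representation.** Permuting columns or inserting zero columns does not change $F$.
- **(L3) Monotonicity.** $F(V)\le F(W)$ if $V\subseteq W$ or $V$ is a column projection of $W$.
- **(L4) Union.** $\sqrt{F(V\cup W)}\le\sqrt{F(V)}+\sqrt{F(W)}$.
- **(L5) Crossproduct.** $F(V\otimes W)=F(V)F(W)$.

We write $N=\sqrt F$. Projecting onto one column shows that (L1)–(L3) imply $F(W)\ge\Delta_W^2$.

A hardness measure has *type* $(a,b)$ if $F(I_2)=2^a$ and $F(\mathbf 1_2)=2^b$. Placing $s^k$ between consecutive powers of two and letting $k\to\infty$ gives
$$F(I_s)=s^a,\qquad F(\mathbf 1_s)=s^b\qquad\text{for all }s.\tag{1}$$

We do not assume that $N$ is a norm. The following lemma takes the place of the triangle inequality.

**Lemma 3.2.** *Let $F$ be a premeasure. If $t_i>0$ and $\sum t_i^2=1$, then $N(\sum W_i)\le\sum N(W_i)/t_i$. If $D$ is diagonal, then $N(WD)\le14\|D\|N(W)$.*

Two families of functions will appear in the classification, each with a dual form.

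**Definition 3.3.** For $0\le b\le1$ and $0\le a\le2$, let
$$
\begin{aligned}
M_b(W)&=\inf_{W=BA}\|B\|_F^2\,\big\|(\|Ae_x\|_2^2)_x\big\|_{1/b},\\
S_b(W)&=\max\big\{\|W\operatorname{diag}(u)^{1/2}\|_*^2: u\ge0,\ \|u\|_{1/(1-b)}\le1\big\},\\
H_a(W)&=\inf\big\{\|u\|_{1/a}: W^TW\preceq\operatorname{diag}(u)\big\},\\
R_a(W)&=\max\big\{\|(w_x^T\rho\, w_x)_x\|_{1/(1+a)}:\rho\succeq0,\ \operatorname{tr}\rho=1\big\}.
\end{aligned}
$$

Thus $M_0=M$. Taking products of feasible solutions shows that $M_b$ and $H_a$ are submultiplicative under crossproduct, while $S_b$ and $R_a$ are supermultiplicative.

**Proposition 3.4.** *$M_b=S_b$ and $H_a\le R_a$.*

For $b=0$ this is the known dual description of the optimal error; see [5]. Laws (L1)–(L4) are immediate for $S_b$, and the equality gives (L5). Hence $M_b$ is a hardness measure, of type $(1+b,b)$.

## 4 The Uniqueness Theorem

### 4.1 The characterization

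**Theorem 4.1.** *The only hardness measure with $F(\mathbf 1_2)=1$ and $F(I_2)=2$ is $M$.*

The first value says that splitting a cell does not make its count harder. The second says that the errors of two disjoint counts add. Each inequality in the theorem needs only half of (L5).

**Theorem 4.2.** *Let $F$ be a premeasure.*

1. *If $F$ is supermultiplicative and $F(\mathbf 1_s)\le1$ for all $s$, then $F\le M$.*
2. *If $F$ is submultiplicative and $F(I_s)\ge s$ for all $s$, then $F\ge M$.*

The supreme bound satisfies the hypotheses of part 1, so its algebraic properties alone make it a valid lower bound. They also locate its looseness.

**Corollary 4.3.** *For every $W$, $\overline{\mathrm{svdb}}(W^k)^{1/k}\to M(W)$. The supreme bound is tight on $W$ if and only if $\overline{\mathrm{svdb}}(W^k)=\overline{\mathrm{svdb}}(W)^k$ for all $k$.*

### 4.2 Proof of the characterization

We first show that (L1)–(L4) determine $F$ up to logarithmic factors. For the upper bound, we cover $W$ by single queries. For the lower bound, we cover a histogram by randomly signed copies of $W$. Crossproduct powers then remove the logarithms.

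**Lemma 4.4.** *Let $v$ be a nonzero vector with at most $n$ coordinates, and let $0\le\theta\le3/2$.*

*(a) The coordinates can be partitioned into $O(\log2n)$ sets $J_i$, with numbers $t_i$, so that $|v_x|\le t_i$ on $J_i$ and $t_i|J_i|^\theta\le2\|v\|_{1/\theta}$.*

*(b) There are a nonempty set $J$ and $t>0$ with $|v_x|\ge t$ on $J$ and $t|J|^\theta\gtrsim\|v\|_{1/\theta}$.*

We also use the matrix Chernoff bound [9]. If $X_i$ are independent random $s\times s$ matrices with $0\preceq X_i\preceq I$ and $\sum\mathbb EX_i\succeq\mu I$, then $\sum X_i\succeq(\mu/2)I$ except with probability at most $se^{-\mu/8}$.

**Proposition 4.5.** *Let $F$ be a premeasure and $0\le b\le1$.*

*(i) If $F(\mathbf 1_s)\le s^b$ for all $s$, then $F(W)\lesssim M_b(W)$.*

*(ii) If $F(I_s)\ge s^{1+b}$ for all $s$, then $F(W)\gtrsim S_b(W)$.*

*Proof.* (i) Split a single query $v$ by Lemma 4.4(a) with $\theta=b/2$. The part on $J_i$ is the total on $J_i$ times a diagonal matrix of norm at most $t_i$. Lemma 3.2 gives
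$$N(v)\lesssim\|v\|_{2/b}.\tag{2}$$

Now let $W=BA$ and $\alpha_x=\|Ae_x\|_2$. We may assume that $B$ vanishes on the orthogonal complement of the range of $A$, so $\operatorname{rank}B\le n$. Split the nonzero singular values of $B$ by Lemma 4.4(a) with $\theta=1/2$. Let the rows of $Z_i$ be the right singular vectors indexed by $J_i$. Then
$$W\subseteq\bigcup_i t_iZ_iA.$$

The workload $Z_iA$ has $r=|J_i|\le n$ rows, and its column $x$ has norm at most $\alpha_x$. Multiply it on the left by a random orthogonal matrix. By concentration on the sphere and a union bound over at most $n^2$ entries, some outcome has every entry of every column $x$ bounded by $C\alpha_x\sqrt{\log(2n)/r}$. Applying (2) to its $r$ rows, and then (L4), gives $N(Z_iA)\lesssim\sqrt r\,\|\alpha\|_{2/b}$. Therefore
$$N(W)\lesssim\sum_it_i|J_i|^{1/2}\|\alpha\|_{2/b}\lesssim\|B\|_F\|\alpha\|_{2/b}.$$

(ii) We first prove, for $W\ne0$, that
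$$\|W\|_*\lesssim n^{(1-b)/2}N(W).\tag{3}$$
Apply Lemma 4.4(b) with $\theta=1$ to the singular values of $W$. This gives an orthogonal projection $P$ of rank $r$ and a number $\lambda$ with $\lambda P\subseteq W$ and $\lambda r\gtrsim\|W\|_*$. Apply it again to the diagonal of $P$. This gives $s$ cells on which $P_{xx}\ge\nu$, where $0<\nu\le1$ and $\nu s\gtrsim r$.

Let $V$ be the column projection of $P$ onto these cells. Then $V^TV\preceq I_s$, and its diagonal entries are at least $\nu$. For a diagonal matrix $D$ of independent random signs, $\mathbb E\,DV^TVD\succeq\nu I_s$. With $m=\lceil8\ln(2s)/\nu\rceil$, the Chernoff bound provides sign matrices such that
$$\sqrt{m\nu/2}\;I_s\subseteq VD_1\cup\dots\cup VD_m.$$
By (L4) and Lemma 3.2, $\sqrt{m\nu/2}\,s^{(1+b)/2}\le14mN(V)$. Hence
$$N(V)\gtrsim\nu s^{(1+b)/2}\gtrsim rs^{(b-1)/2}\ge rn^{(b-1)/2}.$$
Since $N(W)\ge\lambda N(V)$, this proves (3).

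Finally, let $u$ attain $S_b(W)$. Split $\sqrt u$ by Lemma 4.4(a) with $\theta=(1-b)/2$, and apply (3) to each column projection $W_{J_i}$:
$$\|W\operatorname{diag}(u)^{1/2}\|_*\le\sum_it_i\|W_{J_i}\|_*\lesssim\sum_it_i|J_i|^{\theta}N(W)\lesssim N(W).\qquad\square$$

*Proof of Theorems 4.1 and 4.2 and Corollary 4.3.* Apply Proposition 4.5 with $b=0$ to $W^k$. This workload has $n^k$ cells, so the hidden factors are polynomial in $k$. Under the hypotheses of Theorem 4.2(1),
$$F(W)^k\le F(W^k)\le\operatorname{poly}(k)\,M(W)^k.$$
Under those of Theorem 4.2(2),
$$F(W)^k\ge F(W^k)\ge M(W)^k/\operatorname{poly}(k).$$
Take $k$th roots and let $k\to\infty$. Theorem 4.1 follows by (1).

The supreme bound is a premeasure with value $1$ on totals and $s$ on $I_s$. Hence
$$M(W)^k/\operatorname{poly}(k)\le\overline{\mathrm{svdb}}(W^k)\le M(W)^k.$$
Together with supermultiplicativity, this gives the corollary. $\square$

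### 4.3 Crossproducts under the $\epsilon$-matrix mechanism

The function $E$ obeys (L1)–(L3), is submultiplicative, and agrees with $M$ on histograms and totals. Dividing the privacy budget optimally between two strategies gives
$$E(V\cup W)^{1/3}\le E(V)^{1/3}+E(W)^{1/3}.$$
If (L4) held instead, Proposition 4.5 would keep $E$ within logarithmic factors of $M$. In fact the two separate exponentially.

**Theorem 4.6.** *Suppose that $W$ has full column rank and $W^TW$ is not diagonal. Then there is $c_W>1$ such that $E(W^k)\ge c_W^k\,M(W^k)$ for all $k\ge1$.*

This covers every strategy, whether or not it is a crossproduct. The loss is not required by pure privacy. For fixed small privacy parameters, some $\epsilon$-differentially private mechanism has error within a factor of the $(\epsilon,\delta)$ optimum that is polylogarithmic in the numbers of queries and cells [3, Theorem 2]. On $W^k$ its error is at most $\operatorname{poly}(k)M(W^k)$.

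**Example 4.7.** Fix $d\ge2$ and take $k$ attributes with $d$ values each. The set of all range queries and the full data cube both have the form $W^k$, with $W$ as in Theorem 4.6. As $k$ grows, the best Laplace strategy exceeds the optimal error under pure privacy by a fixed power of the domain size $d^k$.

## 5 Analysis of the Laws

We now vary the two calibrating values and the exponent in the union law. The proofs are in Appendices A.3 and A.4.

**Theorem 5.1.** *A hardness measure of type $(a,b)$ exists if and only if*
$$0\le a\le2,\qquad b\ge0,\qquad|a-b|\le1.$$
*This region is the pentagon with vertices $(0,0)$, $(1,0)$, $(2,1)$, $(2,3)$ and $(0,1)$.*

### 5.1 Where the laws determine the measure

**Theorem 5.2.** *For $0\le b\le1$, the only hardness measure of type $(1+b,b)$ is $M_b$. For $0\le a\le2$, the only one of type $(a,1+a)$ is $H_a$.*

### 5.2 Where they do not

Let $U$ be the $2\times3$ workload whose columns are unit vectors at angles of $120^\circ$. Up to scale, it is equivalent to the three pairwise differences of three cell counts. Both $\mathrm{svdb}(U)$ and the error of the strategy $A=U$ equal $2$, so $M(U)=2$.

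**Theorem 5.3.** *At every point of the pentagon with $|a-b|<1$, the hardness measures of type $(a,b)$ take infinitely many different values on $U$.*

For $0<\beta\le1/2$, the *$\beta$-union law* is $F(V\cup W)^\beta\le F(V)^\beta+F(W)^\beta$. It becomes weaker as $\beta$ decreases.

**Theorem 5.4.** *For every $0<\beta<1/2$, some function of type $(1,0)$ obeys (L1)–(L3), (L5) and the $\beta$-union law, and has*
$$F(U)\ge2\,(4/3)^{(1-2\beta)/4}>M(U).$$

## 6 Comparison of Measures

Several familiar quantities obey all five laws.

| Measure | Type | Determined by its type? |
|---|---|---|
| Squared sensitivity, $\Delta_W^2$ | $(0,0)$ | no |
| Error of the identity strategy, $\lVert W\rVert_F^2$ | $(1,1)$ | no |
| Optimal error, $M(W)$ | $(1,0)$ | yes |
| $n\cdot\mathrm{svdb}(W)=M_1(W)$ | $(2,1)$ | yes |
| $\lVert W\rVert^2=H_0(W)$ | $(0,1)$ | yes |

Three others agree with $M$ on all histograms and totals but break a law. The simple singular value bound fails only on projections and zero columns. The supreme bound fails only (L5). The quantity $\operatorname{rank}(W)\Delta_W^2$, which is the error of the Gaussian mechanism on a smallest equivalent workload, fails only (L4). On $\operatorname{diag}(2,1)$ they take the values $4.5$, $4.5$ and $8$, whereas $M=5$. So none of these requirements can be dropped from Theorem 4.1.

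## 7 Related Work

The laws come from [1]. Later work justified $M$ operationally, by proving it nearly optimal among all mechanisms on large databases [3], among data-independent mechanisms [4], and among unbiased mechanisms [5]. Those statements hold up to constant or logarithmic factors. We know of no earlier characterization of $M$ by its algebraic properties. The lower bound of [3] finds a well-conditioned submatrix by restricted invertibility, and is a precursor of the case $b=0$ of Proposition 4.5(ii).

The closest result in form is due to Aubrun and Nechita [7]. They show that the multiplicative permutation-invariant norms on vectors are the $\ell_p$ norms, and deduce that the multiplicative unitarily invariant matrix norms are the Schatten norms. We borrow their use of tensor powers. Their matrix theorem assumes unitary invariance on both sides, which excludes $M$. Workload measures are orthogonally invariant on one side only, and Theorem 5.3 shows that their values on histograms and totals need not determine them.

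In Banach space terms, $\sqrt{M(W)}$ is the 2-summing norm of $W^T:\ell_2\to\ell_\infty$. Aubrun and Müller-Hermes [8] obtain the 2-summing norm as a limit of operator norms of tensor powers. Our comparison of $H_a$ with single queries is a finite form of Maurey's factorization theorem [10].

Lemma A.1 adapts the standard construction of multiplicative seminorms [11, 12]. It is analogous to Strassen's duality for asymptotic spectra [13]; see [14] for recent criteria of this kind.

Crossproduct strategies are central to HDMM [6]. For prefix queries, Arkhipov and Kalinin [15] proved a lower bound for Laplace factorizations with $0/1$ entries. Bhowmik and Hasan [16] extended it to all factorizations, showing that $E/M$ has order $\log n$ on that workload. Like theirs, our proof of Theorem 4.6 projects out the longest reconstruction vectors. Our exponential gap comes from an entropy comparison of the kind studied by Jozsa and Schlienz [17].

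## 8 Conclusion

The algebra of workloads, calibrated on two cells, determines the optimal error of the $(\epsilon,\delta)$-matrix mechanism. Any repair of the singular value bound that keeps its calibration and obeys all the laws must therefore equal that error. Such uniqueness holds exactly when $|a-b|=1$. We leave open the exact value of $\lim_kE(W^k)^{1/k}$.

## Appendix A: Proofs

### A.1 Basic properties

*Proof of Lemma 3.2.* The sum $\sum W_i$ is the contraction $[t_1I\ \ t_2I\ \cdots]$ applied to $\bigcup(W_i/t_i)$. This gives the first claim.

Let $f$ be the supremum of $N(WD)$ over diagonal contractions $D$. It is finite because $WD\subseteq\|W\|I_n$. Rounding entries to $\{-1,0,1\}$ writes any such $D$ as $P-P'+D'/2$, where $P,P'$ are coordinate projections and $D'$ is a diagonal contraction. The first claim, with $t=(1/2,1/2,1/\sqrt2)$, gives $f\le4N(W)+f/\sqrt2$. So $f\le14N(W)$. $\square$

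*Proof of Proposition 3.4.* Put $G=W^TW$ and $D=\operatorname{diag}(u)$. The bound $\|BAD^{1/2}\|_*\le\|B\|_F\|AD^{1/2}\|_F$ and Hölder's inequality give $S_b\le M_b$. Conversely, the strategies $A=X^{1/2}$ give
$$2\sqrt{M_b(W)}\le\inf_{X\succ0}\max_u\big[\operatorname{tr}(GX^{-1})+\operatorname{tr}(DX)\big],$$
where $u$ ranges over the compact convex set defining $S_b$. The bracket is convex in $X$ and affine in $u$, so the minimax theorem exchanges the two operations. For $G,D\succ0$, the choice
$$X=D^{-1/2}(D^{1/2}GD^{1/2})^{1/2}D^{-1/2}$$
makes the bracket $2\operatorname{tr}(D^{1/2}GD^{1/2})^{1/2}=2\|WD^{1/2}\|_*$. In general, add $tI$ to $G$ and $D$, which only increases the bracket, and let $t\to0$. Thus $M_b\le S_b$.

For $a=0$, both $H_a$ and $R_a$ equal $\|W\|^2$. For $a>0$, put $b=1+a$ and delete zero columns. Let $\rho$ maximize $\varphi=\sum_xm_x^{1/b}$, where $m_x=w_x^T\rho w_x$. Every $m_x$ is positive. Otherwise, mixing in the normalized identity with weight $t$ would gain order $t^{1/b}$ and lose $O(t)$.

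Differentiating in the direction of $yy^T$, for a unit vector $y$, gives
$$\sum_xm_x^{1/b-1}\langle w_x,y\rangle^2\le\varphi.$$
With $u_x=\varphi\,m_x^{a/b}$, this says that $\|W\operatorname{diag}(u)^{-1/2}\|\le1$. Hence $G\preceq\operatorname{diag}(u)$, and $\|u\|_{1/a}=\varphi^{1+a}=R_a(W)$. $\square$

*Proof of Lemma 4.4.* For (a), put the entries of magnitude at most $n^{-2}\|v\|_\infty$ in one set. Group the others so that magnitudes within a set differ by at most a factor of two. Let $t_i$ be the largest magnitude in $J_i$.

For (b), let $v_{(s)}$ be the $s$th largest magnitude and $h=\max_sv_{(s)}s^\theta$. Then $\|v\|_{1/\theta}\le h(\sum_{s\le n}1/s)^\theta$. $\square$

### A.2 The $\epsilon$-matrix mechanism

*Proof of Theorem 4.6.* Write $G=W^TW\succ0$ and $M=M(W)$.

**Normal form.** $M$ is the minimum of $\operatorname{tr}(GX^{-1})$ over $X\succ0$ with unit diagonal, since raising a diagonal entry cannot increase this trace. The minimum is attained, because the trace diverges as $X$ becomes singular.

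At a minimizer, $X^{-1}GX^{-1}$ is diagonal. Write it as $MD$ with $D=\operatorname{diag}(p)$. Then $p>0$, $\sum p_x=1$ and $G=M\,XDX$. In particular, $X$ is not diagonal.

Let $\alpha_x$ be the columns of $X^{1/2}$, which are unit vectors, and put
$$\rho=\sum_xp_x\alpha_x\alpha_x^T,\qquad\rho'=\sum_xp_x(\alpha_x\otimes\alpha_x)(\alpha_x\otimes\alpha_x)^T.$$
Both have trace one. Up to equivalence, $W=\sqrt M\rho^{1/2}X^{1/2}$.

**An entropy gap.** The nonzero spectra of $\rho$ and $\rho'$ are those of $Y=D^{1/2}XD^{1/2}$ and of the entrywise product $X\circ Y$. Entrywise multiplication by $X$ preserves positive semidefiniteness, the identity and the trace. So the spectrum of $X\circ Y$ is a doubly stochastic image of that of $Y$.

Some entry has $0<|X_{xy}|<1$, so $\|X\circ Y\|_F<\|Y\|_F$ and the spectra differ. By strict concavity, their Shannon entropies are $h$ for $\rho$ and $h+\gamma$ for $\rho'$, with $\gamma>0$.

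**Typical subspaces.** Let $\alpha$ be the tensor product of $k$ independent vectors $\alpha_x$ with $x\sim p$. The second moment of $\alpha$ is $\rho_k=\rho^{\otimes k}$. After reordering factors, that of $\alpha\otimes\alpha$ is $\rho'_k=(\rho')^{\otimes k}$.

Let $\Pi'$ project onto the eigenspaces of $\rho'_k$ with eigenvalue at most $e^{-k(h+\gamma/2)}$. Hoeffding's inequality gives $\operatorname{tr}((I-\Pi')\rho'_k)\le e^{-\zeta k}$ for some $\zeta>0$ independent of $k$.

Put $\xi=\min(\gamma/12,\zeta/8)$. Let $\Pi$ project onto the eigenspaces of $\rho_k$ with eigenvalue in $[e^{-k(h+\xi)},e^{-k(h-\xi)}]$. For large $k$, $\operatorname{tr}(\Pi\rho_k)\ge3/4$.

**Removing long vectors.** Let $W^k=BA$, where the columns of $A$ have $\ell_1$ norm at most one. Let $g_j$ be the columns of $M^{-k/2}\rho_k^{-1/2}B$. Every value of $\alpha$ lies in the convex hull of the $\pm g_j$, and
$$R:=\|B\|_F^2/M^k=\sum_jg_j^T\rho_kg_j.$$
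Hence $\sum_j\|\Pi g_j\|^2\le Re^{k(h+\xi)}$. At most $e^{k(h-\xi)}/4$ indices have $\|\Pi g_j\|^2>L$, where $L=4Re^{2\xi k}$.

Let $Q$ project onto the part of the range of $\Pi$ orthogonal to these long vectors, and put $q_j=Qg_j$. Then
$$\operatorname{tr}(Q\rho_k)\ge\tfrac12,\qquad\|q_j\|^2\le L,\qquad\sum_j\|q_j\|^4\le LRe^{k(h+\xi)}.$$

**The lower bound.** The convex hull condition gives $\langle\alpha,Q\alpha\rangle\le\max_j|\langle\alpha,q_j\rangle|$. The left side has mean at least $1/2$. Square, and split $\alpha\otimes\alpha$ by $\Pi'$:
$$
\begin{aligned}
\tfrac14&\le\mathbb E\max_j\langle\alpha\otimes\alpha,q_j\otimes q_j\rangle\\
&\le\Big(\sum_j\mathbb E\langle\Pi'(\alpha\otimes\alpha),q_j\otimes q_j\rangle^2\Big)^{1/2}+L\,\mathbb E\|(I-\Pi')(\alpha\otimes\alpha)\|\\
&\le\Big(e^{-k(h+\gamma/2)}\sum_j\|q_j\|^4\Big)^{1/2}+Le^{-\zeta k/2}\\
&\le2Re^{-\gamma k/8}+4Re^{-\zeta k/4}.
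\end{aligned}
$$
So $\lim_kE(W^k)^{1/k}\ge c_WM$ with $c_W=e^{\min(\gamma/8,\zeta/4)}$. By submultiplicativity this limit exists and equals the infimum over $k$. The bound therefore holds for every $k$. $\square$

### A.3 The pentagon and its two rigid sides

*Proof of necessity in Theorem 5.1.* Projection gives $a,b\ge0$. Since $I_n$ is a union of $n$ single counts, $a\le2$. Since $\mathbf 1_n\subseteq\sqrt nI_n$, we have $b\le a+1$.

For $n$ a power of two, $I_n$ is equivalent to a Hadamard matrix divided by $\sqrt n$. Lemma 3.2 and (L4), applied to its rows, give $n^{a/2}\le14n^{(1+b)/2}$. So $a\le b+1$. $\square$

*Proof of Theorem 5.2.* For type $(1+b,b)$, apply Proposition 4.5 to $W^k$ and take $k$th roots. This gives $S_b\le F\le M_b$.

Let $F$ have type $(a,b)$ with $b=1+a$. If $W^TW\preceq\operatorname{diag}(u)$, split $\sqrt u$ by Lemma 4.4(a) with $\theta=a/2$. Then $W$ is contained in the union of the histograms on the $J_i$, scaled by $t_i$. So $F\lesssim H_a$.

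Next put $q=2/b\in[2/3,2]$. For a nonzero query $v$, Lemma 4.4(b) with $\theta=b/2$ gives a diagonal contraction $D$ such that $vD$ is $t$ times the total on $J$. Lemma 3.2 then gives $\|v\|_q\lesssim N(v)$. Therefore $\|y^TW\|_q\lesssim\|y\|_2N(W)$ for all $y$.

Take $y$ to be centered Gaussian with covariance $\rho$ of trace one, so that $\mathbb E\|y\|_2^q\le1$. With $g$ standard normal,
$$\mathbb E|g|^q\sum_x(w_x^T\rho w_x)^{1/b}=\mathbb E\|y^TW\|_q^q\lesssim N(W)^q.$$
Thus $R_a\lesssim F$. Passing to powers gives $R_a\le F\le H_a$, and Proposition 3.4 gives $F=H_a$. A measure of this type exists by Appendix A.4. $\square$

### A.4 Constructing measures

A *$\beta$-premeasure* obeys (L1)–(L3) and the $\beta$-union law. We build a submultiplicative one from covers, bound it below on powers of $U$, and extract a multiplicative one. We begin with the extraction. Put $Z=I_2\otimes\mathbf 1_2$.

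**Lemma A.1.** *Let $\Phi$ be a submultiplicative $\beta$-premeasure with $\Phi(I_2)\le2^a$ and $\Phi(\mathbf 1_2)\le2^b$. Suppose that, for some $c_0,L>0$,*
$$\Phi(U^k\otimes Z^l)\ge c_0L^k2^{(a+b)l}\qquad\text{for all }k,l\ge0.$$
*Then there is a multiplicative $\beta$-premeasure $F\le\Phi$ of type $(a,b)$ with $F(U)\ge L$.*

*Proof.* Call a submultiplicative $\beta$-premeasure $\Psi$ *stable* if $\Psi(W^k)=\Psi(W)^k$ for all $W$ and $k$.

The function $\Psi_0(W)=\lim_k\Phi(W^k)^{1/k}\le\Phi(W)$ is stable. Only the union law needs comment. The workload $(V\cup W)^k$ is a union of $2^k$ products, of which $\binom kj$ equal $V^j\otimes W^{k-j}$ up to permutations. For $t>0$ there is $C_t$ with $\Phi(V^j)^\beta\le C_t(\Psi_0(V)^\beta+t)^j$ for all $j$, and likewise for $W$. Sum by the binomial theorem, take $k$th roots, and let $k\to\infty$ and then $t\to0$.

For stable $\Psi$ and $V\ne0$, define
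$$\Psi_V(W)=\lim_k\Psi(W\otimes V^k)/\Psi(V)^k.$$
The sequence is nonincreasing, so $\Psi_V\le\Psi$. Each term is a $\beta$-premeasure, and so is the limit. Splitting $V^{2k}$ between two factors, and $V^{jk}$ among $j$ factors, shows that $\Psi_V$ is stable. Moreover,
$$\Psi_V(V\otimes W)=\Psi(V)\Psi_V(W).\tag{4}$$

The hypotheses give $\Psi_0(Z)=2^{a+b}$. They also show that $\Psi_1=(\Psi_0)_Z$ has $L':=\Psi_1(U)\ge L$. Consider the stable $\Psi\le\Phi$ such that, for all $W$,
$$\Psi(Z\otimes W)=2^{a+b}\Psi(W),\qquad\Psi(U\otimes W)=L'\Psi(W).$$
This class contains $(\Psi_1)_U$. It is closed under $\Psi\mapsto\Psi_V$ and under pointwise infima of chains. By Zorn's lemma it has a minimal element $F$.

Minimality gives $F_V=F$ for all $V\ne0$, so $F$ is multiplicative by (4). Also $F(U)=L'$. Finally, $F(I_2)F(\mathbf 1_2)=2^{a+b}$ and $F\le\Phi$ force the type. $\square$

**Costs and covers.** A *cost* is a submultiplicative function $c$ obeying (L1)–(L3). Define
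$$\Phi(W)=\inf\Big\{\Big(\sum_jc(V_j)^\beta\Big)^{1/\beta}:W\subseteq V_1\cup\dots\cup V_m\Big\}.\tag{5}$$
Covers can be scaled, permuted, padded, projected, concatenated and multiplied. Also $\Phi([1])=1$, because $c(V)\ge\Delta_V^2$. So $\Phi$ is a submultiplicative $\beta$-premeasure with $\Phi\le c$.

Let $r_V$ be the rank of $V$ and $n_V$ its number of nonzero columns. A *partition workload* $K$ has as its rows the indicators of disjoint sets $J_1,J_2,\dots$ of cells. We use seven costs.

| $i$ | $c_i(V)$ | $(a_i,b_i)$ |
|---|---|---|
| 1 | $\Delta_V^2$ | $(0,0)$ |
| 2 | $r_V\Delta_V^2$ | $(1,0)$ |
| 3 | $n_Vr_V\Delta_V^2$ | $(2,1)$ |
| 4 | $n_V^2\lVert V\rVert^2$ | $(2,3)$ |
| 5 | $\lVert V\rVert^2$ | $(0,1)$ |
| 6 | $\inf\{t^2:V\subseteq tK\}$ | $(0,0)$ |
| 7 | $\inf\{t^2(\sum_j\lvert J_j\rvert^{3/4})^2:V\subseteq tK\}$ | $(2,3/2)$ |

The infima run over $t\ge0$ and partition workloads $K$. In every case $c_i(I_2)\le2^{a_i}$ and $c_i(\mathbf 1_2)\le2^{b_i}$.

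**Frames.** Call a $d\times n$ workload $W$ a *frame* if its columns are unit vectors and $WW^T=(n/d)I$. Define $\kappa=\kappa(W)\in(0,1]$ by
$$\kappa^4=\frac dn\max_{\|y\|_2=1}\sum_x\langle w_x,y\rangle^4.$$
Crossproducts of frames are frames. The $\ell_2\to\ell_4$ operator norm is submultiplicative under Kronecker products by Minkowski's inequality, and hence so is $\kappa$. For $U$, the sum above equals $9/8$ for every unit $y$. Thus
$$\kappa(U^k\otimes Z^l)\le(3/4)^{k/4}.\tag{6}$$

The next lemma bounds the contribution of one member of a cover.

**Lemma A.2.** *Let $W$ be a $d\times n$ frame, $V$ a workload on its cells, and $T$ a contraction with $d$ rows. Put*
$$z=\frac1n\sum_x\min\{1,|\langle w_x,TVe_x\rangle|\},\qquad\tau=\|T\|_F^2/d.$$
*Then*
$$z^2\le\frac{4\kappa_i\,c_i(V)}{d^{a_i-b_i}n^{b_i}},$$
*where $\kappa_i=1$ for $i\le5$ and $\kappa_6=\kappa_7=\kappa(W)$. For $i=4$ we assume $\tau\le2z$.*

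*Proof.* Clearly $z\le\Delta_V$, which is case 1.

Let $P$ project onto the range of $TV$. Each inner product is at most $\Delta_V\|Pw_x\|$ in magnitude, and $\sum_x\|Pw_x\|^2\le r_Vn/d$. Cauchy–Schwarz over the nonzero columns gives $z^2\le\Delta_V^2n_Vr_V/(nd)$. This proves cases 2 and 3.

Similarly,
$$z^2\le n_V\|TV\|_F^2/n^2\le n_V\|V\|^2\tau d/n^2.$$
Case 5 follows from $\tau\le1$, and case 4 from $\tau\le2z\le2n_V/n$.

Suppose now that $V\subseteq tK$. Then $TV=tT'K$ for a contraction $T'$. Its columns $f_j$ satisfy $\|f_j\|\le1$ and $\sum\|f_j\|^2\le d$. By Hölder's inequality, the set $J_j$ contributes to $z$ at most
$$\frac tn\sum_{x\in J_j}|\langle w_x,f_j\rangle|\le\frac tn|J_j|^{3/4}\kappa\,(n/d)^{1/4}.$$
Summing over $j$ proves case 7.

For case 6, put $h=\kappa^{4/3}n/d$. The sets larger than $h$ have $\sum|J_j|^{3/4}\le nh^{-1/4}$, so they contribute at most $t\kappa^{2/3}$. The other sets contribute at most
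$$\frac tn\sum|J_j|\,\|f_j\|\le\frac tn\sqrt{nh}\sqrt d=t\kappa^{2/3}.$$
Hence $z^2\le4\kappa t^2$. $\square$

*Proof of sufficiency in Theorem 5.1, and of Theorem 5.3.* Take convex weights $\pi_1,\dots,\pi_7$. Put $(a,b)=\sum\pi_i(a_i,b_i)$ and $\eta=\pi_6+\pi_7$. Define $\Phi$ by (5), with $\beta=1/2$ and the cost $c=\prod c_i^{\pi_i}$.

Suppose that a frame $W$ is contained in $\bigcup V_j$. Then $W=\sum T_jV_j$ for a contraction $[T_1\ T_2\ \cdots]$. Define $z_j$ and $\tau_j$ as in Lemma A.2. We have $\sum\tau_j\le1$. We also have $\sum z_j\ge1$, because $\sum_j\langle w_x,T_jV_je_x\rangle=1$ for each $x$.

The indices with $\tau_j\le2z_j$ therefore contribute at least $1/2$ to $\sum z_j$. For these indices, the weighted geometric mean of the seven bounds is
$$z_j^2\le4\kappa^\eta c(V_j)/(d^{a-b}n^b).$$
Summing square roots gives
$$\Phi(W)\ge\tfrac1{16}\kappa^{-\eta}d^{a-b}n^b.$$

By (6), Lemma A.1 applies with $L=(4/3)^{\eta/4}2^{a-b}3^b$. For an upper bound, $c_i(U)=2^{a_i-b_i}3^{b_i}$ when $i\le5$. Since $U\subseteq\sqrt{3/2}\,I_3$, the costs $c_6(U)$ and $c_7(U)$ are at most twice the corresponding expression. We obtain a hardness measure $F\le c$ of type $(a,b)$ with
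$$(4/3)^{\eta/4}\le\frac{F(U)}{2^{a-b}3^b}\le2^\eta.\tag{7}$$

With $\eta=0$, the weights reach every point of the pentagon. This completes Theorem 5.1.

If $|a-b|<1$, the point is also reached with every sufficiently small $\eta>0$. When $a<2$, give weight $\eta$ to $c_6$, since $(a,b)/(1-\eta)$ is still in the pentagon. When $a=2$, give weight $\eta$ to $c_7$ and divide the rest between $c_3$ and $c_4$. The ratios in (7) exceed $1$ and tend to $1$ as $\eta\to0$, so they take infinitely many values. $\square$

*Proof of Theorem 5.4.* Let $c(V)$ be the infimum of $t^2r$ over containments $V\subseteq tK$, where $K$ is a partition workload with $r$ rows. This is a cost with $c(I_2)\le2$ and $c(\mathbf 1_2)\le1$. Define $\Phi$ by (5).

To bound $\Phi$ on a frame $W$, it suffices to consider covers by workloads $t_jK_j$, where $K_j$ has $r_j$ rows. Write $W=\sum t_jT_jK_j$ with contractions $T_j$, and put
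$$\omega_j=t_j\sqrt{r_j/d},\qquad R=\Big(\sum\omega_j^{2\beta}\Big)^{1/(2\beta)}.$$
The value of the cover is $dR^2$.

Since $\sum\omega_j^2\le R^2$, the members with $t_j>2R$ have at most $d/4$ rows in total. Let $Q$ project onto the orthogonal complement of the ranges of their matrices $T_j$. Then
$$\frac1n\sum_x\langle w_x,Qw_x\rangle=\frac{\operatorname{rank}Q}d\ge\frac34.$$

For the remaining members, define $z_j$ using $V=t_jK_j$ and $T=QT_j$. Since $\langle w_x,Qw_x\rangle\le1$, we get $\sum z_j\ge3/4$. Cases 2 and 6 of Lemma A.2 give $z_j\le2\omega_j$ and $z_j\le4R\sqrt\kappa$. Therefore
$$\tfrac34\le\sum_j(2\omega_j)^{2\beta}(4R\sqrt\kappa)^{1-2\beta}\le4R\,\kappa^{1/2-\beta}.$$
Thus $\Phi(W)\ge(3/16)^2\,d\,\kappa^{2\beta-1}$. By (6), Lemma A.1 applies with $(a,b)=(1,0)$ and $L=2(4/3)^{(1-2\beta)/4}$. $\square$
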